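# THE MINIMAX RATE OF EMPIRICAL BAYES BOOTSTRAP ESTIMATION AND DIOPHANTINE APPROXIMATION: CASE OF RETRACTED DISTRIBUTIONS ON A CIRCLE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We study empirical Bayes (EB) estimation for the retracted distributions of Nogami (1983) when the parameter lies on a circle. Let $L>1$ and $\Omega=\mathbb R/L\mathbb Z$. Functions and measures on $\Omega$ are regarded as $L$-periodic ones on the line. A measurable $f$ on $\Omega$ with $m^{-1}\le f\le1$ is known, and $P_\theta$ has density $q(\theta)f(x)$ on the arc $[\theta,\theta+1)$, where $1/q(\theta)=\int_\theta^{\theta+1}f$. For $f=1$ this is a phase observed with uniform error.

We represent $X$ in $[0,L)$ and $\theta$ in $(X-1,X]$, and estimate $g(\theta)$ under squared error loss. The main case is $g(\theta)=\theta$, but $g$ may be any absolutely continuous function with $L$-periodic derivative in $[m^{-1},m]$. Integrals without limits are over $[0,L)$. We write $[A]$ for the indicator of $A$ and $\|y\|$ for the distance from $y$ to the integers. The constants $c,C>0$ depend only on $m$.

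For a prior $G$, let $Q$ be right continuous with $dQ=q\,dG$. Then $Q(x+L)=Q(x)+\kappa$ with $1\le\kappa\le m$. The marginal density is $fp$ and the Bayes estimate is $\phi_G$, where

$$p(x)=Q(x)-Q(x-1),\qquad \phi_G(x)=\frac1{p(x)}\int_{(x-1,x]}g\,dQ.\tag{1.1}$$

We put $\phi_G(x)=g(x)$ if $p(x)=0$. A rule $t_n$ based on $n$ past observations has regret

$$R(t_n,G)-R(G)=E\int(t_n-\phi_G)^2fp .$$

Let $r_n(L)$ be the minimax regret over all priors on $\Omega$. A *bootstrap* estimate is a Bayes estimate versus an estimated prior.

On the line, Fox (1970) estimated the prior consistently for $f=1$. Nogami (1982, 1983) treated general $f$ through the telescoping series $Q(x)=\sum_{r\ge0}p(x-r)$. The 1983 paper states the rate $O((n^{-1}\log n)^{1/2})$ for bootstrap estimates under regularity conditions on $G$. On a circle this series diverges.

The closest work on the circle is by Johnstone and Raimondo (2004). They showed that recovery of a periodic signal from its boxcar average in white noise depends on the continued fraction of the width. Jaffe, Santoro and Sen (2026) study EB denoising on manifolds in a different noise model, with a minimax rate on the circle for Sobolev priors bounded above and below. For minimax regret in the normal and Poisson families see Polyanskiy and Wu (2021). These results do not cover our problem, in which the prior is arbitrary and the denominator in (1.1) may be arbitrarily small.

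We find the order of $r_n(L)$ for every $L$ and $n$. With $1/0=\infty$, define

$$\Psi_n(L)=\max_{k\ge1}\ \min\Big\{\frac1{k^2},\ \frac{L}{k\|kL\|\sqrt n}\Big\},\tag{1.2}$$

the maximum being over integers. The main result is that, for $L>1$ and $n\ge2$,

$$c\,(1-L^{-1})\,\Psi_n(L)\le r_n(L)\le C\,\Psi_n(L),\tag{1.3}$$

and that an explicit bootstrap estimate attains the upper bound. In particular:

- $r_n(L)\to0$ if and only if $L$ is irrational.
- $r_n(L)=O(n^{-1/2})$ if and only if $L$ is badly approximable.
- For irrational $L$, the supremum of the $\beta$ with $r_n(L)=O(n^{-\beta})$ is the reciprocal of the irrationality exponent of $L$.
- For almost every $L$, each sequence of rules fails to have regret $O(n^{-1/2}\log n)$ at some fixed prior with a positive continuous density. So Nogami's rate does not carry over to the circle.

The method also gives the minimax order $\min(1,\ell/\sqrt n)$ in Nogami's own problem, over all priors on an interval of length $\ell\ge2$.

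Our estimate keeps her scheme: telescope, monotonize, and play Bayes. The monotonization is that of isotonic inverse estimation (van Es, Jongbloed and van Zuijlen (1998)). The new device is a taper, which winds the series around the circle and ends it where the data are sparse. The number of turns is a continued fraction denominator of $L$ chosen from the data.

Section 2 bounds the regret of a general bootstrap estimate. Section 3 constructs ours and Section 4 gives its rate. Section 5 proves the lower bound and the consequences above. Section 6 treats the set compound problem and the interval, and Section 7 treats arcs of variable length. We shall use the following immediate consequences of (1.2):

$$\Psi_n\ge\min(1,L/\sqrt n),\qquad \Psi_n\le\Psi_N\le(n/N)^{1/2}\Psi_n\quad(N\le n).\tag{1.4}$$

## 2. An Upper Bound for the Regret of a Bootstrap Estimate.

Call $Q$ a *mass function* if it is nondecreasing and right continuous, and $Q(x+L)-Q(x)$ is a positive constant. For any mass function, (1.1) gives the Bayes estimate versus the prior proportional to $dQ/q$. Put

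$$Su(x)=u(x)+u(x-1)+\int_{x-1}^xu(t)\,dt .$$

**Lemma 2.1.** *Let $Q_\pm$ be mass functions, with $p_\pm,\phi_\pm$ given by (1.1), and let $D=Q_+-Q_-$. At every $x$,*

$$p_+(\phi_+-\phi_-)=\int_{x-1}^x\{D(x)-D(t)\}g'(t)\,dt-\{\phi_--g(x-1)\}(p_+-p_-).\tag{2.1}$$

*Hence $(\phi_+-\phi_-)^2p_+\le4m^2\min\{p_+,(S|D|)^2/p_+\}$ where $p_+>0$.*

**Proof.** The function $g-\phi_-(x)$ has $Q_-$-integral zero over $(x-1,x]$. So the left side of (2.1) equals $\int_{(x-1,x]}\{g-\phi_-(x)\}\,dD$, and Fubini's theorem gives (2.1). Both estimates lie in $[g(x-1),g(x)]$, an interval of length at most $m$. Thus $|\phi_+-\phi_-|\le m$, and the right side of (2.1) is at most $2mS|D|$ in absolute value. ∎

Fix $G$, an integer $k\ge1$, and numbers $\varepsilon>0$ and $\sigma\ge\varepsilon/k$. Let $h_i=2^{-i}/k$ and

$$e(x)=\min_{i\ge0}\big\{Q(x+h_i)-Q(x-h_i)+\sigma2^{i/2}\big\}.\tag{2.2}$$

This will be the local error of our estimate of $Q$. The next lemma shows that dividing it by $p$ costs no logarithm.

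**Lemma 2.2.** $\displaystyle\int[p>\varepsilon/8]\min\{p,(Se)^2/p\}\le CL\sigma^2/\varepsilon.$

**Proof.** For integers $j$ and $s\ge-2$, put $\rho=2^s\varepsilon$ and $A=\{x\in[j,j+1):\rho/2<p(x)\le\rho\}$. Suppose $A$ is not empty, and let $U=(\inf A-1,\sup A)$. The length of $U$ is at most 2. Every compact subinterval of $U$ is covered by two intervals $(x-1,x]$ with $x\in A$, so $U$ has $Q$-mass at most $2\rho$.

Given $u\ge2\sigma$, take the largest $i$ with $\sigma2^{i/2}\le u/2$. Then $h_i\le8\sigma^2/(ku^2)$, and $e(t)>u$ implies $Q(t+h_i)-Q(t-h_i)>u/2$. Set aside the points within $h_i$ of an end of $U$, and apply Markov's inequality to the rest. This gives

$$|\{t\in U:e(t)>u\}|\le2h_i+\frac{8h_i\rho}u\le\frac{C\sigma^2}{ku^2}\Big(1+\frac\rho u\Big).\tag{2.3}$$

Let $v=4\sigma(\rho/\varepsilon)^{1/3}\ge2\sigma$. Since $1/k\le\sigma/\varepsilon$, we have $\sigma^2\rho/k\le v^3$. Therefore (2.3) is at most $C(v/u)^2$ for $u\ge v$, and at most $C(v/u)^3$ for $v\le u\le\rho$. Integration in $u$ yields

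$$\int_Ue\le Cv,\qquad\int_U(e\wedge\rho)^2\le Cv^2 .$$

On $A$ the integrand of the lemma is at most

$$\frac6\rho\Big\{(e(x)\wedge\rho)^2+(e(x-1)\wedge\rho)^2+\Big(\int_Ue\Big)^2\Big\}.$$

Its integral over $A$ is thus at most $Cv^2/\rho\le C2^{-s/3}\sigma^2/\varepsilon$. Sum over $s\ge-2$ and $0\le j<L$. ∎

**Theorem 2.1.** *Let $\hat\phi$ be the Bayes estimate for a random mass function $\hat Q$. Suppose that $|\hat Q-Q|\le Y+Y'$ almost everywhere on $[-1,L)$, where $Y,Y'\ge0$ and $EY'(x)^2\le Ke(x)^2$ with $K\ge1$. Then*

$$E\int(\hat\phi-\phi_G)^2p\le C\Big\{\int p\,[p\le\varepsilon/8]+\frac1\varepsilon E\int_{-1}^LY^2+\frac{KL\sigma^2}\varepsilon\Big\}.$$

**Proof.** Apply Lemma 2.1 with $Q_+=Q$ and $Q_-=\hat Q$. The set where $p\le\varepsilon/8$ gives the first term. Elsewhere,

$$\min\{p,(SY+SY')^2/p\}\le16(SY)^2/\varepsilon+2\min\{p,(SY')^2/p\}.$$

We have $\int(SY)^2\le9\int_{-1}^LY^2$, and $E(SY')^2\le K(Se)^2$ by Minkowski's inequality. Lemma 2.2 finishes the proof. ∎

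## 3. The EB Bootstrap Estimate $\hat\phi_n$.

By a *denominator* we mean the denominator $k$ of a convergent $l/k$ of the continued fraction of $L$. We need the following facts (Khinchin (1964)). The first denominator is 1, and $l$ and $k$ are coprime. If $k^+\ge k$ is the next denominator, then $|kL-l|\le1/k^+$. If there is no next one, then $kL=l$.

Take disjoint subsamples $X_1',\dots,X_N'$ and $X_1,\dots,X_N$ with $N=\lfloor n/2\rfloor$, and put $\delta=N^{-1/2}$.

The first subsample locates the sparse part of the circle. Divide $[0,L)$ into $\lceil L/\delta\rceil$ equal cells. On a cell $J$ set

$$\tilde p=\frac1{N|J|}\sum_j\frac{[X_j'\in J]}{f(X_j')}.$$

Define a level $\varepsilon$ and a probability density $\lambda$ on $[0,L)$ by

$$\int(\varepsilon-\tilde p)^+=L\delta,\qquad\lambda=\frac{(\varepsilon-\tilde p)^+}{L\delta}.\tag{3.1}$$

Let $k$ be the smallest denominator that minimizes $\varepsilon/k+\delta k$, and let $\sigma$ be the minimum value.

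Define the taper

$$\Lambda(y)=\frac1k\sum_{i=1}^k\int[w-iL<y]\,\lambda(w)\,dw,$$

which rises from 0 at $-kL$ to 1 at 0. The tapered series is

$$V(x)=\sum_{r\ge0}\Lambda(x-r)\,p(x-r),\qquad0\le x<L.\tag{3.2}$$

For Borel $I\subset[0,L)$, periodicity of $p$ gives $\int_IV=\int\psi_I\,p$, where

$$\psi_I(y)=\sum_{i=0}^k\Lambda(y-iL)\sum_{r\ge0}[y-iL+r\in I].$$

So the second subsample provides unbiased estimates of $\int_IV$ and of $\kappa=\int p$:

$$\hat V(I)=\frac1N\sum_j\frac{\psi_I(X_j)}{f(X_j)},\qquad\hat\kappa=\frac1N\sum_j\frac1{f(X_j)}.$$

Extend $\hat V$ to a signed measure on bounded subsets of the line by $\hat V(I+L)=\hat V(I)+\hat\kappa|I|$. Monotonize it by

$$\hat Q(x)=\inf_{b>x}\ \sup_{a<x}\ \frac{\hat V((a,b])}{b-a}.\tag{3.3}$$

This is finite, because $\hat V$ differs from $(\hat\kappa x/L)\,dx$ by a periodic measure. It is nondecreasing, and $\hat Q(x+L)=\hat Q(x)+\hat\kappa$. After a change at countably many points it is a mass function.

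Let $\hat G_n$ be the prior proportional to $d\hat Q/q$, and let $\hat\phi_n=\phi_{\hat G_n}$. Note that $\hat G_n$ does not depend on $g$.

## 4. The Rate $\Psi_n(L)$ for $R(\hat\phi_n,G)-R(G)$.

We shall verify the hypothesis of Theorem 2.1. Two standard inequalities are needed, and we state them first. The first is a form of the Denjoy–Koksma inequality (see Herman (1979)).

**Lemma 4.1.** *If $k$ is a denominator and $u$ is 1-periodic with variation $v$ over a period, then for every $y$,*

$$\Big|\sum_{i=1}^ku(y+iL)-k\int_0^1u\Big|\le2v.$$

**Proof.** The point $y+iL$ lies in the closed interval of radius $1/k$ about $y+il/k$. Modulo 1 these $k$ intervals cover a period twice. Compare each $u(y+iL)$ with the mean of $u$ on its interval, and add. ∎

**Lemma 4.2.** *Let $\nu_j$ be independent nonnegative random measures on an interval, with total masses $B_j$. With the supremum over subintervals $J$,*

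$$E\sup_J\Big|\sum_j\{\nu_j(J)-E\nu_j(J)\}\Big|^2\le64\sum_jEB_j^2 .$$

**Proof.** Symmetrization with independent signs $\tau_j$ gives the bound $4E\sup_J|\sum\tau_j\nu_j(J)|^2$. Draw $U_j$ from $\nu_j/B_j$. By Jensen's inequality we may replace $\nu_j(J)$ by $B_j[U_j\in J]$. Once the $U_j$ are ordered, the sum is a difference of two partial sums, and Doob's inequality applies. ∎

For use in Section 6, Lemmas 4.3–4.6 assume only that the $2N$ observations are independent, and that the densities of $X_1,\dots,X_N$ average to $fp$. In these lemmas we condition on the first subsample. Put

$$H=\frac1{L\delta}\int(\sqrt{\tilde p}-\sqrt p)^2 .$$

**Lemma 4.3.** *We have*

$$\int p\lambda\le2\varepsilon(1+H),\qquad\int p\,[p\le\varepsilon/8]\le L\delta(1+H).$$

*If $L\delta\le1$, then also $L\delta\le L\sigma^2/\varepsilon\le C\Psi_N(L)$.*

**Proof.** For the first bound use $p\le2\tilde p+2(\sqrt{\tilde p}-\sqrt p)^2$. Here $\lambda\le\varepsilon/(L\delta)$, and $\tilde p<\varepsilon$ where $\lambda>0$.

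By (3.1), the set where $\tilde p\le\varepsilon/2$ has measure at most $2L\delta/\varepsilon$. Off this set, $p\le\varepsilon/8$ implies $p\le(\sqrt{\tilde p}-\sqrt p)^2$. This proves the second bound.

Now let $L\delta\le1$. Since $\int\tilde p\le m$, (3.1) gives $\delta\le\varepsilon\le(m+1)/L$. Clearly $\sigma^2\ge\varepsilon\delta$. Let $k_*$ be the last denominator not exceeding $(\varepsilon/\delta)^{1/2}$. Then $\sigma\le2\varepsilon/k_*$. If a next denominator exists, then $\sigma\le2\delta k_*^+\le2\delta/\|k_*L\|$, and otherwise $\|k_*L\|=0$. In either case

$$\frac{L\sigma^2}\varepsilon\le4\min\Big\{\frac{L\varepsilon}{k_*^2},\frac{L\delta}{k_*\|k_*L\|}\Big\}\le C\Psi_N(L).\qquad∎$$

**Lemma 4.4.** *On $[0,L)$ we have $0\le V\le3mk$. The additive constant in $Q$ can be chosen so that $|V-Q|\le8\sigma(1+H)$ there.*

**Proof.** Telescoping gives $V(x)\le Q(x)-Q(-kL-1)\le(k+2)\kappa$.

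Let $u_w$ be the 1-periodic function equal to $Q$ on $(w-1,w]$. Its variation over a period is at most $2p(w)$. For $x,w\in[0,L)$ and $i\ge1$,

$$\sum_{r\ge0}[x-r>w-iL]\,p(x-r)=Q(x)+i\kappa-u_w(x+iL).$$

By Lemma 4.1, the average of $u_w(x+iL)$ over $1\le i\le k$ is within $4p(w)/k$ of a number free of $x$. Integrate against $\lambda$, and use Lemma 4.3 and $\varepsilon/k\le\sigma$. ∎

Let $Z$ be the periodic extension of the measure $\hat V-V\,dx$ on $[0,L)$. Let $\omega_i(x)$ be the supremum of $|Z(J)|$ over intervals $J\subset[x-h_i,x+h_i]$.

**Lemma 4.5.** *For all $x$ and $i\ge0$, $E\{\omega_i(x)/h_i\}^2\le C\sigma^22^i$.*

**Proof.** Modulo $L$, the interval $[x-h_i,x+h_i]$ splits into at most three intervals $I\subset[0,L)$, each with $|I|\le2h_i\le2/k$. The 1-periodic function $\sum_{r\in\mathbb Z}[y+r\in I]$ has mean $|I|$, variation at most 2 and maximum at most 3. By Lemma 4.1, $\psi_I\le3+k|I|+4\le9$. Hence

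$$\frac1N\sum_jE\Big\{\frac{\psi_I(X_j)}{f(X_j)}\Big\}^2=\int\frac{\psi_I^2\,p}f\le9m\int_IV\le Ckh_i .$$

Lemma 4.2 gives $E\omega_i(x)^2\le C\delta^2kh_i$. Finally, $\delta^2k/h_i=(\delta k)^22^i\le\sigma^22^i$. ∎

**Lemma 4.6.** $E\int(\hat\phi_n-\phi_G)^2p\le C(1+H)^2\Psi_N(L)$.

**Proof.** The left side is at most $m^3$, so by (1.4) we may assume $L\delta\le1$. Normalize $Q$ as in Lemma 4.4, and put

$$\Delta=|\hat\kappa-\kappa|,\qquad Q^*(x)=Q(x)+(\hat\kappa-\kappa)\lfloor x/L\rfloor .$$

On the whole line, $\hat V-Z$ has a density within $8\sigma(1+H)$ of $Q^*$. Moreover $Q^*(s)\le Q^*(t)+\Delta$ for $s\le t$. This is clear if $t-s<L$, and it follows in general from $Q^*(t+L)=Q^*(t)+\hat\kappa$.

Let $-1\le x<L$, and let $i$ be the first index attaining (2.2). In (3.3), take $b=x+h_i$ for an upper bound and $a=x-h_i$ for a lower bound. Since $|Q^*-Q|\le2\Delta$ at these points,

$$|\hat Q(x)-Q(x)|\le e(x)+8\sigma(1+H)+3\Delta+\sup\frac{|Z((a,b])|}{b-a}.\tag{4.1}$$

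The supremum is over $a<x<b$ with $b-a\ge h_i$.

Intervals of length at most $1/k$ contribute at most $2\sum_{j=0}^i\omega_j(x)/h_j$. Cut a longer interval into pieces $J$ with lengths between $1/(2k)$ and $1/k$. As $|Z(J)|\le\omega_0(y)$ for every $y\in J$, we get $|Z((a,b])|\le2k\int_a^b\omega_0$. So longer intervals contribute at most $2kM\omega_0(x)$, where $M$ is the Hardy–Littlewood maximal operator.

Thus (4.1) is at most $Y+Y'$, with

$$Y=8\sigma(1+H)+3\Delta+2kM\omega_0,\qquad Y'=e+2\sum_{j=0}^i\omega_j/h_j .$$

Lemma 4.5 and Minkowski's inequality give $EY'(x)^2\le Ce(x)^2$. On periodic functions, $M$ is bounded in $L^2[0,L)$ by an absolute constant. Also $E\Delta^2\le m^2\delta^2\le m^2\sigma^2$. With Lemma 4.5 these give

$$E\int_{-1}^LY^2\le CL\sigma^2(1+H)^2.$$

Apply Theorem 2.1 and Lemma 4.3. ∎

**Lemma 4.7.** *Suppose the $X_j'$ are independent, and their densities average to the marginal density $fp_1$ of some prior. Then*

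$$E\Big\{\int(\sqrt{\tilde p}-\sqrt{p_1})^2\Big\}^2\le CL^2\delta^2.$$

**Proof.** Let $\bar p$ be the cellwise mean of $p_1$. The variation of $p_1$ over a period is at most $2m$, so

$$\int(\sqrt{\bar p}-\sqrt{p_1})^2\le\int|\bar p-p_1|\le2m\delta.$$

A cell contributes $(\sqrt W-\sqrt w)^2/N$ to $\int(\sqrt{\tilde p}-\sqrt{\bar p})^2$, where $W$ is a sum of independent variables in $[0,m]$ and $w=EW$. For $w>0$,

$$E(\sqrt W-\sqrt w)^4\le\min\Big\{E(W-w)^2,\frac{E(W-w)^4}{w^2}\Big\}\le\min\Big\{mw,\frac{m^3}w+3m^2\Big\}\le4m^2 .$$

There are at most $2L/\delta$ cells, and Minkowski's inequality gives the result. ∎

In the EB problem $p_1=p$, so $EH^2\le C$. Lemma 4.6 and (1.4) now yield

**Theorem 4.1.** *For every $L>1$, every $n\ge2$ and every prior $G$ on $\Omega$,*

$$R(\hat\phi_n,G)-R(G)\le C\,\Psi_n(L).$$

## 5. A Matching Lower Bound and the Attainable Rates.

We use the two-point method of Le Cam (1973). For mass functions $Q_\pm$, let $G_\pm$ be the priors proportional to $dQ_\pm/q$. Their marginal densities are $fp_\pm/z_\pm$, where $z_\pm=\int fp_\pm$.

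**Lemma 5.1.** *If $\int(\sqrt{p_+}-\sqrt{p_-})^2\le z_+/(4n)$, then every rule $t_n$ has, at $G_+$ or at $G_-$, regret at least*

$$\frac1{32}\int(\phi_+-\phi_-)^2f\min(p_+/z_+,\,p_-/z_-).$$

**Proof.** The square roots of the two marginal densities have squared $L^2$ distance at most $4z_+^{-1}\int f(\sqrt{p_+}-\sqrt{p_-})^2\le1/n$. The $n$-fold product densities therefore have affinity at least $(1-1/(2n))^n\ge1/2$, and their minimum has integral at least $1/8$. Add the two regrets and use $(t-\phi_+)^2+(t-\phi_-)^2\ge(\phi_+-\phi_-)^2/2$. ∎

**Lemma 5.2.** *For $\xi\ge1/2$ and a bounded interval $J$, there is a phase $\chi$ such that $s(x)=(2\pi\xi)^{-1}\sin(2\pi\xi x+\chi)$ satisfies*

$$\int_J\Big(\int_{x-1}^x\{s(x)-s(t)\}g'(t)\,dt\Big)^2dx\ge c|J|/\xi^2 .$$

**Proof.** The inner integral equals $(2\pi\xi)^{-1}\operatorname{Im}\{e^{\mathrm i(2\pi\xi x+\chi)}B(x)\}$, where

$$B(x)=\int_0^1(1-e^{-2\pi\mathrm i\xi t})\,g'(x-t)\,dt .$$

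We have $\operatorname{Re}B\ge m^{-1}\int_0^1(1-\cos2\pi\xi t)\,dt\ge1/(2m)$. Average over $\chi\in[0,2\pi]$. ∎

**Theorem 5.1.** *For every $L>1$ and $n\ge1$, $r_n(L)\ge c(1-L^{-1})\Psi_n(L)$. Hence (1.3) holds.*

**Proof.** The idea is to perturb a small uniform component by a 1-periodic wave, and to hide under a large atom the failure of the wave to close up around the circle.

Fix an integer $k\ge1$. Take $s$ from Lemma 5.2 with $\xi=k$ and $J=[1,L)$. Let $\bar s$ be the $L$-periodic extension of its restriction to $[0,L)$, and put $d(x)=\bar s(x)-\bar s(x-1)$. Then $d=0$ on $[1,L)$. The jump of $\bar s$ at 0, and the values of $d$ on $[0,1)$, are at most $\|kL\|/k\le1/2$ in absolute value.

On $\Omega$ define

$$dQ_\pm=(\text{unit mass at }0)+a\,(dx\pm d\bar s),\qquad a=\min\Big\{\frac1L,\ \frac k{2\|kL\|\sqrt{mn}}\Big\}.$$

These measures are nonnegative, and $p_\pm=[0\le x<1]+a(1\pm d)$. Thus $m^{-1}\le z_\pm\le2$, and

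$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le(a\|kL\|/k)^2\le\frac1{4mn}.$$

On $[1,L)$ we have $p_+=p_-=a$. By (2.1) and Lemma 5.2, $\int_1^L(\phi_+-\phi_-)^2\ge c(L-1)/k^2$. Lemma 5.1 gives $r_n(L)\ge ca(L-1)/k^2$. Maximize over $k$. ∎

The priors just used are irregular and vary with $n$. The next theorem shows that, for the usual rates, nothing is gained by fixing a regular prior.

**Theorem 5.2.** *Let $L>1$ be irrational and put $n_k=(kL/\|kL\|)^2$. Let $\gamma>0$ be nonincreasing on $[1,\infty)$, with $\sqrt t\,\gamma(t)$ nondecreasing. The following are equivalent.*

(a) $\inf_kk^2\gamma(n_k)>0$.

(b) *The regret of $\hat\phi_n$ is $O(\gamma(n))$ uniformly over all priors.*

(c) *Some sequence of rules has regret $O(\gamma(n))$ at each fixed prior with a positive continuous density.*

**Proof.** The $k$th term of (1.2) equals $k^{-2}\min\{1,(n_k/n)^{1/2}\}$, which is at most $\gamma(n)/\{k^2\gamma(n_k)\}$. So (a) implies (b) by Theorem 4.1. Clearly (b) implies (c).

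Suppose (a) fails, and fix a sequence of rules. For $j\ge1$ choose $k_j$ with $k_j^2\gamma(n_{k_j})\le8^{-j}$. Since $\gamma(t)\ge\gamma(1)t^{-1/2}$, we have $\|k_jL\|\to0$.

Let $\xi_jL$ be the integer nearest to $k_jL$, so that $k_j/2\le\xi_j\le2k_j$. Take $s_j$ from Lemma 5.2 with $\xi=\xi_j$ and $J=[0,L)$. It is $L$-periodic, and

$$|s_j(x)-s_j(x-1)|\le|\xi_j-k_j|/\xi_j\le2n_{k_j}^{-1/2}=o(1/k_j).\tag{5.1}$$

For signs $\tau_j$, let $Q_\tau(x)=x+\sum_j\tau_j2^{-j-1}s_j(x)$. Its derivative is continuous and lies in $[1/2,3/2]$. The corresponding prior has a positive continuous density.

Compare two sign sequences that differ only at $j$, and let $n=\lceil n_{k_j}\rceil$. For large $j$, (5.1) shows that the hypothesis of Lemma 5.1 holds, and that the last term of (2.1) is $o(2^{-j}/k_j)$. Both statements are uniform in the other signs. By Lemmas 5.1 and 5.2, one of the two priors gives regret at least

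$$c4^{-j}k_j^{-2}\ge c2^j\gamma(n).$$

For independent fair signs, this lower bound therefore holds with probability at least $1/2$ for each large $j$. By Fatou's lemma, some $\tau$ satisfies it for infinitely many $j$. So (c) fails. ∎

The irrationality exponent of an irrational $L$ is

$$\mu(L)=\inf\{s:\inf_kk^{s-1}\|kL\|>0\}\in[2,\infty].$$

The number $L$ is badly approximable if $\inf_kk\|kL\|>0$.

**Corollary 5.1.** *Fix $L>1$.*

(i) *$r_n(L)\to0$ if and only if $L$ is irrational.*

(ii) *If $L$ is badly approximable, then $r_n(L)\asymp n^{-1/2}$. Otherwise $\sqrt n\,r_n(L)\to\infty$.*

(iii) *For irrational $L$, $\sup\{\beta:r_n(L)=O(n^{-\beta})\}=1/\mu(L)$.*

(iv) *For almost every $L$, $r_n(L)=O(n^{-1/2}\log^\beta n)$ for all $\beta>1$. For almost every $L$, however, no sequence of rules has regret $O(n^{-1/2}\log n)$ at every prior with a positive continuous density.*

**Proof.** The $k$th term of (1.2) is at most $k^{-2}$, and it tends to 0 exactly when $\|kL\|>0$. This gives (i). For (ii), note that $\sqrt n\,\Psi_n$ increases to $L/\inf_kk\|kL\|$.

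For $\gamma(t)=t^{-\beta}$ with $0<\beta\le1/2$, condition (a) reads $\inf_kk^{1/\beta-1}\|kL\|>0$. Together with (ii), this gives (iii).

For (iv), take $\gamma(t)=t^{-1/2}(2\beta+\log t)^\beta$ with $\beta\ge1$. By Khinchin's theorem, almost every $L$ satisfies $\inf_kk\log^\beta(k+1)\|kL\|>0$ for all $\beta>1$, and also $\|kL\|<1/(k\log k\log\log k)$ infinitely often. So (a) holds for $\beta>1$ and fails for $\beta=1$. ∎

## 6. Rates for the Set Compound Problem and for an Interval.

In the set compound problem, $\theta_1,\dots,\theta_n$ are arbitrary with empirical distribution $G_n$. The $X_i\sim P_{\theta_i}$ are independent, and each $g(\theta_i)$ is estimated from all of them. Let $r_n^*(L)$ be the minimax value of the average risk minus $R(G_n)$.

**Theorem 6.1.** *For $L>1$ and $n\ge2$, the bounds (1.3) hold for $r_n^*(L)$.*

**Proof.** Draw the $\theta_i$ independently from $G$, so that $ER(G_n)\le R(G)$. Each coordinate of a compound rule is then an EB rule with $n-1$ past observations. Averaging these rules and using convexity gives $r_n^*\ge r_{n-1}$, which proves the lower bound.

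For the upper bound we may assume $n\ge3$ and $L\le\sqrt n$, by (1.4). Split the indices at random into sets $A'$ and $A$ of size $N=\lfloor n/3\rfloor$ and a remainder $B$. Construct $\hat\phi$ as in Section 3 from the subsamples $A'$ and $A$. Estimate $g(\theta_i)$ by $\hat\phi(X_i)$, using a split drawn conditionally on $i\in B$. The average risk is then $ER(\hat\phi,G_B)$, where $G_B$ is the empirical distribution of the parameters in $B$. Averaging over the splits removes the randomization without increasing the risk.

Let $\eta$ be the largest Kolmogorov distance on $[0,L)$ of $G_A$, $G_{A'}$ and $G_B$ from $G_n$. Then $E\eta^2\le C/n$. Indeed, order the parameters, and let $K_t$ count the members of $A$ among the first $t$. The sequence $(K_t-tN/n)/(n-t)$ is a martingale. Apply Doob's inequality for $t\le n/2$, and then reverse the order. The sets $A'$ and $B$ are treated alike.

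For any rule $t$ with $g(x-1)\le t(x)\le g(x)$, extended so that $t-g$ is periodic, the risk function

$$\theta\mapsto q(\theta)\int_\theta^{\theta+1}\{t(x)-g(\theta)\}^2f(x)\,dx$$

has Lipschitz constant at most $C$. Integration by parts therefore gives

$$R(\hat\phi,G_B)-R(G_n)\le R(\hat\phi,G_A)-R(G_A)+CL\eta .$$

It also shows that the functions $p$ and $p_1$ belonging to $G_A$ and $G_{A'}$ satisfy $\int(\sqrt p-\sqrt{p_1})^2\le\int|p-p_1|\le CL\eta$. Given the split, apply Lemmas 4.6 and 4.7 with $G=G_A$. We obtain $EH^2\le C$, and a regret of at most $C(\Psi_N+L/\sqrt n)\le C\Psi_n$. ∎

**Theorem 6.2.** *Consider the retracted family on the line, with $m^{-1}\le f\le1$, $g(\theta)=\theta$ and $\theta\in[0,\ell]$, where $\ell\ge2$. For $n\ge2$, the EB and set compound minimax regrets both lie between $c\min(1,\ell/\sqrt n)$ and $C\min(1,\ell/\sqrt n)$.*

**Proof.** Embed $[0,\ell+1)$ in the circle with $L=\lceil\ell\rceil+(1+\sqrt5)/2$. The golden ratio is badly approximable, so $\Psi_n(L)\le C\min(1,\ell/\sqrt n)$. This gives both upper bounds.

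For the lower bounds, take $s$ from Lemma 5.2 with $\xi=1$ and $J=[1,\ell)$. Put $a=\min\{1/\ell,(2mn)^{-1/2}\}$. Let $dQ_\pm$ have unit masses at 0 and $\ell$, and density $a(1\pm s')$ between them.

On $J$ we have $p_\pm=a$. On $[0,1)\cup[\ell,\ell+1)$ we have $p_\pm\ge1$ and $|p_+-p_-|\le a$. Also $m^{-1}\le z_\pm\le3$. Lemma 5.1 and (2.1) give EB regret at least $ca(\ell-1)$. The compound bound follows as in Theorem 6.1. ∎

## 7. Arcs of Variable Length.

Let $T$ be an increasing homeomorphism of the line with $T(x+1)=Tx+1$ and $x<Tx<x+1$. On $\mathbb R/\mathbb Z$, let $P_\theta$ have density $q(\theta)f$ on $[\theta,T\theta)$, where $m^{-1}\le f\le1$. We estimate $\theta\in(T^{-1}X,X]$ under squared error loss, and write $r_n(T)$ for the minimax EB regret. Now $p(x)=Q(x)-Q(T^{-1}x)$. Let $\alpha=\lim_jT^j(0)/j\in(0,1)$ be the rotation number.

We use two published results.

1. The circle map $T$ has a unique invariant probability if and only if it has at most one periodic orbit (Katok and Hasselblatt (1995), Chapter 11).
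2. Let $T$ be a $C^\infty$ diffeomorphism, with $\alpha$ irrational and $\mu(\alpha)<\infty$. Then $T(h(y))=h(y+\alpha)$ for some $C^\infty$ diffeomorphism $h$ with $h(0)=0$ and $h(y+1)=h(y)+1$ (Herman (1979), Yoccoz (1984)).

**Theorem 7.1.** (i) *$r_n(T)\to0$ if and only if $T$ has at most one periodic orbit on the circle.*

(ii) *If $T$ is a $C^\infty$ diffeomorphism, with $\alpha$ irrational and $\mu(\alpha)<\infty$, then $r_n(T)\asymp\Psi_n(1/\alpha)$. The constants depend on $T$ and $m$.*

**Proof.** (i) For an invariant probability $\nu$, the mass $\nu(T^{-1}x,x]$ does not depend on $x$. Summing along an orbit shows that it equals $\alpha$.

Suppose there are two periodic orbits, with uniform distributions $\nu_1$ and $\nu_2$. The priors proportional to $d\nu_i/q$ have the same marginal density, which is proportional to $f$. Their Bayes estimates are step functions that jump exactly on the respective orbits. These estimates differ on a set of positive measure, so $\inf_nr_n(T)>0$.

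Suppose instead that $\nu$ is the only invariant probability, and let two priors have the same marginal density. By right continuity, the difference $D$ of their functions $Q$ satisfies $D\circ T=D$. The positive and negative parts of $dD$ are then invariant, so $dD=b\,d\nu$ for a constant $b$. As $b\alpha=D(x)-D(T^{-1}x)=0$, the priors coincide.

The priors form a weakly compact set. By bounded convergence, $G\mapsto p$ and $G\mapsto p\phi_G$ are continuous, hence uniformly continuous, from this set into $L^1$. Choose an estimated prior whose marginal minimizes, within $1/n$, the Kolmogorov distance to the empirical distribution. By compactness and the identifiability just proved, it is weakly consistent uniformly in $G$. Its regret tends to zero uniformly, because

$$(\hat\phi-\phi_G)^2p\le|\hat p\hat\phi-p\phi_G|+|\hat p-p| .$$

(ii) Put $L=1/\alpha$ and $g(y)=h(\alpha y)$. Then $g(y+1)=Tg(y)$ and $g(y+L)=g(y)+1$. Given $\vartheta=g^{-1}(\theta)$, the variable $g^{-1}(X)$ has density proportional to $(f\circ g)g'$ on $[\vartheta,\vartheta+1)$, and the target is $g(\vartheta)$. After rescaling this function and enlarging $m$, we are in the model of Section 1, and (1.3) applies. ∎
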